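# A Short Proof of the Minimax Efficiency Bound for GMM under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the uniform local asymptotic minimax bound of Kang (2026) for misspecified moment condition models. The existing proof rests on the efficiency theorem of Chamberlain (1987), and through it on Hájek's minimax theorem. We use neither. We write down one curve of finitely supported distributions inside the model and average the errors of two-point tests along it, in the manner of Ziv and Zakai. The scalar central limit theorem then gives the exact constant. The assumptions are unchanged, and the loss may be unbounded, nonconvex or discontinuous. We also include a short derivation of the limiting distribution of the estimator whose variance matches the bound.

## 1 Introduction

When an overidentified moment condition model is misspecified, the generalized method of moments (GMM) estimator converges to a pseudo-true value $\theta_W$ that depends on the weighting matrix $W$ (Hall and Inoue (2003)). Kang (2026) studies how precisely $\theta_W$ can be estimated from a recentered system that stacks the moments and their Jacobian. The best linear combination of this system defines his misspecification-efficient (ME) estimator. His main efficiency result, Theorem 3 of that paper, shows that no estimator of any form has a smaller local asymptotic minimax risk than the worst-case ME variance implies.

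The printed proof is short because it invokes Theorem 2 of Chamberlain (1987), which is the same statement for a single $W$. Chamberlain reduces the problem to a multinomial family and applies the parametric minimax theorem of Hájek (1972). The standard proof of that theorem passes to a Gaussian limit experiment, represents limits of estimators as randomized rules in that experiment, and solves the Gaussian minimax problem with Anderson's lemma. The textbook account in van der Vaart (1998, Theorem 8.11) does this only for tight estimator sequences and lower semicontinuous losses; see Wei et al. (2026).

We replace the whole chain by a direct argument with two parts.

First, after passing to a finite support as Chamberlain does, we give a closed-form curve of distributions that satisfies the moment conditions exactly. The problem becomes one-dimensional, and all expectations become finite sums.

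Second, we compare only two points of the curve at a time. At distance $2a/\sqrt n$, the smallest sum of the two testing errors converges to the probability that a normal variable with the ME variance exceeds $a$ in absolute value. Sliding the pair along the curve turns this into a lower bound on the tail probability of any estimator. Integrating over $a$ handles every loss in the theorem. No limit of the estimators is taken, so tightness and continuity of the loss play no role.

The ingredients have earlier sources. The finite-support reduction is the theorem of Richter (1957), which appears as Lemma 3 in Chamberlain (1987). Least favorable submodels go back to Stein (1956), and Sueishi (2016) derives an explicit one for conditional moment models. Our curve is a variant of the implied probabilities of Back and Brown (1993). Bahadur (1964) derives efficiency bounds from two-point tests, and Armstrong and Kolesár (2021) use such tests in a least favorable GMM submodel to study confidence intervals. The sliding inequality is the refinement of Ziv and Zakai (1969) due to Bellini and Tartara (1974) and Chazan, Zakai, and Ziv (1975). Bell et al. (1997) and Tsang (2023) extend it to more general parameters and losses, and Tsang notes that it recovers the efficient variance in a Gaussian model with small noise; see also Jeong, Dytso, and Cardone (2024).

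Our contribution is to combine these devices into a complete proof of the minimax bound, which to our knowledge has not been done. The other elementary routes we know of give less. Those based on the van Trees inequality treat quadratic loss (Gill and Levit (1995), Gassiat and Stoltz (2024), Takatsu and Kuchibhotla (2024)). A single two-point comparison loses the constant (Merhav (2024, Example 4)).

Section 2 fixes the model, and Section 3 states the bound and explains the argument. Section 4 treats the ME estimator, and Section 5 concludes. Complete proofs are in the Appendix.

### 1.1 Notation

We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. The first unit vector is $e_1$, and $x_+=\max(x,0)$. For symmetric matrices, $A\ge B$ refers to the positive semidefinite order. Norms are Euclidean for vectors and spectral for matrices.

## 2 The Setup

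The observations $X_1,\dots,X_n$ are i.i.d. Their true distribution $F_0$ has support $\mathcal X$ in a Euclidean space. The moment function $g(X,\theta)$ takes values in $\mathbb R^m$, and $\theta\in\Theta\subset\mathbb R^p$. For each $W$ in a nonempty class $\mathcal W$ of positive definite matrices,
$$
\theta_W=\arg\min_\theta\; E_{F_0}[g(X,\theta)]'\,W\,E_{F_0}[g(X,\theta)]
$$
is assumed to exist and to be unique. With $G(X,\theta)=\partial g(X,\theta)/\partial\theta'$, the augmented moments and their recentered version are
$$
\psi(X,\theta)=\begin{pmatrix} g(X,\theta)\\ \operatorname{vec}(G(X,\theta)')\end{pmatrix},
\qquad
\widetilde\psi(X,\theta)=\psi(X,\theta)-E_{F_0}[\psi(X,\theta_W)].
$$
The recentering constant depends on $W$, but it is held fixed when the distribution of the data varies. Write $\dot\psi=\partial\psi/\partial\theta'$ and, suppressing $W$ in the first two symbols, set
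$$
\Gamma=E_{F_0}[\dot\psi(X,\theta_W)],\qquad
\Sigma=E_{F_0}[\widetilde\psi(X,\theta_W)\widetilde\psi(X,\theta_W)'],\qquad
V_{ME}(W)=(\Gamma'\Sigma^{-1}\Gamma)^{-1}.
$$
Let $\sigma_W^2$ be the $(1,1)$ entry of $V_{ME}(W)$.

## 3 Semiparametric Efficiency under Misspecification

The model, neighborhoods and losses are those of Kang (2026, Section 5.1). The model $\mathcal F^W$ consists of the pairs $(F,\theta)$ such that

- (i) $\theta$ lies in the open set $\Theta$, and $\psi$ and $\dot\psi$ are continuous on $\mathcal X\times\Theta$;
- (ii) $E_F[\widetilde\psi(X,\theta)]=0$;
- (iii) $E_F[\widetilde\psi(X,\theta)\widetilde\psi(X,\theta)']$ exists and is positive definite;
- (iv) $E_F[\dot\psi(X,\theta)]$ exists and has rank $p$.

A basic neighborhood of $F_0$ has the form
$$
\{F:\ |E_F f_j-E_{F_0}f_j|<\epsilon_j,\ j=1,\dots,k\}, \tag{1}
$$
where $\epsilon_j>0$ and the $f_j:\mathcal X\to\mathbb R$ are measurable and $F_0$-integrable. A neighborhood of $(F_0,\theta_W)$ contains the product of such a set with a ball around $\theta_W$.

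The class $\mathcal L$ consists of the even functions $l$ that are nondecreasing on $[0,\infty)$, vanish at zero, and satisfy $\int l(u)e^{-\lambda u^2/2}du<\infty$ for every $\lambda>0$.

### 3.1 Uniform Asymptotic Minimax Bound

**Theorem 1** (Kang (2026), Theorem 3). *Suppose that $(F_0,\theta_W)\in\mathcal F^W$ for every $W\in\mathcal W$, and that $\sigma^2=\sup_{W}\sigma_W^2<\infty$. For each $W$, let $\mathcal N^W$ be the intersection of $\mathcal F^W$ with an arbitrary neighborhood of $(F_0,\theta_W)$. Then, for every $l\in\mathcal L$ and every sequence of measurable estimators $T_n$ of the first coordinate $\theta_1$,*
$$
\liminf_{n\to\infty}\ \sup_{W\in\mathcal W}\ \sup_{(F,\theta)\in\mathcal N^W}
E_F\, l\big(\sqrt n\,(T_n-\theta_1)\big)\ \ge\ \int_{-\infty}^{\infty} l(\sigma u)\,d\Phi(u).
$$

The proof uses the separating hyperplane theorem, the Lindeberg central limit theorem for bounded scalar summands, and basic integration theory.

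To see why two-point tests give the exact constant, measure the parameter in units of $n^{-1/2}$ and consider the values $h$ and $h+2a$. Comparing the estimate with their midpoint is a test between them. It errs when the estimate is too high by $a$ at the first value, or too low by $a$ at the second. Along the least favorable curve, these two probabilities sum to at least $2\Phi(-a/\sigma_W)$ in the limit.

As $h$ runs over a long interval, each value away from the ends serves once as a left point and once as a right point. Both of its tails are therefore counted. The average probability of an error larger than $a$ is thus asymptotically at least $2\Phi(-a/\sigma_W)=P(|\sigma_WZ|>a)$.

**Remark 1** (Estimators that depend on $W$). Theorem 1 uses one estimator for all $W$. If two pseudo-true values differ by $b\neq0$ in their first coordinate, then $F_0$ is paired with both, and the maximal quadratic risk is at least $nb^2/4$ for that reason alone. Our proof does not rely on this effect. The right side of (7) below does not involve the estimator, so the theorem also holds when $T_n$ may depend on $W$.

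**Remark 2** (The finite support). Conditions (i)–(iv) impose no integrable bound on $\dot\psi$ near $\theta_W$, so they do not justify differentiating under $E_{F_0}$. Passing to a finite support is what lets us avoid adding such an assumption.

## 4 Efficient Estimator under Misspecification

This section is not needed for Theorem 1. It recovers Theorem 1 and Corollary 1 of Kang (2026), which show that $V_{ME}(W)$ is the asymptotic variance of an oracle estimator. For a $p\times m(p+1)$ matrix $\Lambda$, let $\widetilde\theta(\Lambda)\in\Theta$ solve
$$
\Lambda\widetilde\psi_n(\theta)=0,\qquad \widetilde\psi_n(\theta)=\frac1n\sum_{i=1}^n\widetilde\psi(X_i,\theta).
$$
Expectations in this section are under $F_0$. The following conditions are implied by Kang's Assumption 1.

**Assumption 1.**

1. $\Theta$ is compact and contains $\theta_W$ in its interior.
2. Almost surely, $\psi(X,\cdot)$ is continuous on $\Theta$ and continuously differentiable on its interior.
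3. $E\sup_\theta\|\psi(X,\theta)\|$, $E\sup_\theta\|\dot\psi(X,\theta)\|$ and $E\|\psi(X,\theta_W)\|^2$ are finite.
4. $\Lambda\Gamma$ is nonsingular, and $\theta_W$ is the only zero of $\Lambda E[\widetilde\psi(X,\theta)]$.

**Theorem 2.** *Under Assumption 1, with $K=(\Lambda\Gamma)^{-1}\Lambda$,*
$$
\sqrt n\,(\widetilde\theta(\Lambda)-\theta_W)\overset{d}{\longrightarrow}N(0,K\Sigma K').
$$

The proof is a rearrangement of the standard one in Newey and McFadden (1994). A single uniform law of large numbers, applied to a difference quotient, gives both consistency and the linear expansion.

**Corollary 1.** *If in addition $\Sigma$ is positive definite, then $K\Sigma K'\ge V_{ME}(W)$, with equality for $\Lambda=\Gamma'\Sigma^{-1}$. Partition $\Gamma$ and $\Sigma$ according to the two blocks of $\psi$, and put $\Gamma_{2,1}=\Gamma_2-\Sigma_{21}\Sigma_{11}^{-1}\Gamma_1$ and $\Sigma_{22,1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Then*
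$$
V_{ME}(W)^{-1}=\Gamma_1'\Sigma_{11}^{-1}\Gamma_1+\Gamma_{2,1}'\Sigma_{22,1}^{-1}\Gamma_{2,1}.
$$

The choice $\Lambda=\Gamma'\Sigma^{-1}$ defines the ME estimator. When Assumption 1 holds for this choice, the scaled error of its first coordinate converges under $F_0$ to $\sigma_WZ$.

## 5 Conclusion

The minimax bound for misspecified GMM follows from one explicit curve and one averaged testing inequality. The proof does not use the special form of the augmented moments. With a single $W$ and a correctly specified moment function in place of $\widetilde\psi$, it therefore also proves Chamberlain's lower bound. It does use the fact that the target is a scalar, as it is in Theorem 1. Losses that depend jointly on several coordinates would need a further argument.

## Appendix: Proofs

**Proof of Theorem 1**

Let $R_n$ denote the double supremum in the theorem. Fix $W$, and set
$$
v=V_{ME}(W)e_1/\sigma_W^2,\qquad \psi_t(x)=\widetilde\psi(x,\theta_W+tv).
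$$
Then $v_1=1$ and $v'\Gamma'\Sigma^{-1}\Gamma v=1/\sigma_W^2$.

*Step 1: A finite support.* If an integrable random vector $Y$ lies almost surely in a convex set $C$, then $EY\in C$. This follows by induction on $\dim C$, the case of a point being trivial. The mean lies in the affine hull of $C$. If it were outside $C$, separation within that hull would give a linear function $c'y$, nonconstant on $C$, with $c'y\ge c'EY$ on $C$. Then $c'Y=c'EY$ almost surely, so $Y$ would lie in a convex section of $C$ of smaller dimension. By induction that section contains $EY$, a contradiction.

Take $f_1,\dots,f_k$ as in (1) for the given neighborhood. Stack them with the entries of $\psi_0$, $\psi_0\psi_0'$ and $\dot\psi(\cdot,\theta_W)$ in one vector $f$. Then $E_{F_0}f$ lies in the convex hull of $f(\mathcal X)$. Hence some distribution $Q$, with positive masses $q(x)$ on a finite set $S\subset\mathcal X$, satisfies $E_Qf=E_{F_0}f$.

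*Step 2: A curve in the model.* For $t$ near zero and $x\in S$, define
$$
q_t(x)=q(x)\Big\{1-\psi_0(x)'\big(E_Q[\psi_t\psi_0']\big)^{-1}E_Q[\psi_t]\Big\}. \tag{2}
$$
The inverse exists because $E_Q[\psi_t\psi_0']\to\Sigma$. The masses sum to one because $E_Q\psi_0=0$. Multiplying (2) by $\psi_t(x)$ and summing gives $\sum_xq_t(x)\psi_t(x)=0$. Since $E_Q\psi_t=t\Gamma v+o(t)$, we also have
$$
q_t=q\,\{1+ts+o(t)\},\qquad s=-\psi_0'\Sigma^{-1}\Gamma v,\qquad E_Qs^2=1/\sigma_W^2. \tag{3}
$$
For small $t$, the $q_t$ are therefore the positive masses of a distribution $Q_t$, and $(Q_t,\theta_W+tv)$ satisfies (i) and (ii). Conditions (iii), (iv) and (1) are open conditions on finite sums that are continuous in $t$, and they hold at $t=0$ by Step 1. Thus $(Q_t,\theta_W+tv)\in\mathcal N^W$ for all small $t$.

*Step 3: Two points of the curve.* Let $p_h$ be the mass function on $S^n$ of $n$ independent draws from $Q_{h/\sqrt n}$, and let $E_h$ be the corresponding expectation. Fix $h,a\ge0$ and put $d=2a/\sigma_W$. The function
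$$
y_n=q_{(h+2a)/\sqrt n}\big/q_{h/\sqrt n}-1
$$
has mean zero under $Q_{h/\sqrt n}$, and $\sqrt n\,y_n\to2as$ on $S$ by (3). Consequently $\log(1+y_n)=y_n-y_n^2/2+O(n^{-3/2})$ is uniformly $O(n^{-1/2})$, with mean $-d^2/(2n)+o(1/n)$ and variance $d^2/n+o(1/n)$.

By the Lindeberg central limit theorem, under $p_h$,
$$
\log(p_{h+2a}/p_h)=\sum_{i=1}^n\log(1+y_n(X_i))\overset{d}{\longrightarrow}dZ-d^2/2 .
$$
Define
$$
A_n(h,a)=\sum_{S^n}\min(p_h,p_{h+2a})=E_h\min(1,p_{h+2a}/p_h).
$$
The function $\min(1,e^z)$ is bounded and continuous, and $\phi(z)e^{dz-d^2/2}=\phi(z-d)$. Hence
$$
A_n(h,a)\longrightarrow\int\min\{\phi(z),\phi(z-d)\}\,dz=2\Phi(-a/\sigma_W). \tag{4}
$$

*Step 4: Averaging along the curve.* Fix $H>0$, and take $n$ so large that Step 2 applies to $0\le t\le H/\sqrt n$. Let $U=\sqrt n\,(T_n-e_1'\theta_W)$. Since $v_1=1$, the scaled estimation error under $p_h$ is $U-h$.

Split $\{|U-h|>a\}$ into $\{h<U-a\}$ and $\{h>U+a\}$, and shift $h$ by $2a$ in the second part. For $0\le a\le H/2$, at every sample point,
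$$
\begin{aligned}
\int_0^H 1\{|U-h|>a\}\,p_h\,dh
&\ge\int_0^{H-2a}\big[1\{h<U-a\}\,p_h+1\{h>U-a\}\,p_{h+2a}\big]\,dh\\
&\ge\int_0^{H-2a}\min(p_h,p_{h+2a})\,dh .
\end{aligned}\tag{5}
$$

Let $\nu$ be the Lebesgue–Stieltjes measure on $[0,\infty)$ with $\nu([0,u))=l(u-)$ for $u>0$. Since $l$ is even and monotone on $[0,\infty)$,
$$
l(u)\ge\int1\{|u|>a\}\,\nu(da),\quad\text{with equality for all but countably many }u. \tag{6}
$$
A supremum is at least an average. Applying (6) and summing (5) over $S^n$, we obtain
$$
R_n\ \ge\ \frac1H\int_0^HE_h\,l(U-h)\,dh\ \ge\ \int_{[0,H/2]}\frac1H\int_0^{H-2a}A_n(h,a)\,dh\,\nu(da). \tag{7}
$$
By Fatou's lemma and (4),
$$
\liminf_{n\to\infty}R_n\ \ge\ \int(1-2a/H)_+\;2\Phi(-a/\sigma_W)\,\nu(da).
$$
The left side depends on neither $H$ nor $W$. Let $H\uparrow\infty$, and let $\sigma_W\uparrow\sigma$ along a sequence in $\mathcal W$. By monotone convergence the right side tends to $\int P(|\sigma Z|>a)\,\nu(da)$. This equals $E\,l(\sigma Z)$ by (6), because $\sigma Z$ has no atoms. ∎

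**Proof of Theorem 2**

We use the uniform law of large numbers (Newey and McFadden (1994, Lemma 2.4)). It states that if the data are i.i.d., $\Theta$ is compact, $D(X,\cdot)$ is almost surely continuous and $E\sup_\theta\|D(X,\theta)\|<\infty$, then $\bar D(\theta)=E D(X,\theta)$ is continuous, and the sample mean $D_n(\theta)$ converges to it uniformly in probability.

Write $\delta=\theta-\theta_W$. Set $D(x,\theta_W)=\dot\psi(x,\theta_W)$ and, for $\delta\ne0$,
$$
D(x,\theta)=\dot\psi(x,\theta_W)+\big[\psi(x,\theta)-\psi(x,\theta_W)-\dot\psi(x,\theta_W)\delta\big]\,\delta'/\|\delta\|^2 .
$$
Then $\widetilde\psi(x,\theta)=\widetilde\psi(x,\theta_W)+D(x,\theta)\delta$, and $D$ is almost surely continuous in $\theta$. On a small ball of radius $r$ around $\theta_W$, the mean value inequality gives $\|D\|\le3\sup\|\dot\psi\|$. Outside the ball, $\|D\|\le2\sup\|\dot\psi\|+2\sup\|\psi\|/r$. The uniform law therefore applies.

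There is a constant $c>0$ with $\|\Lambda\bar D(\theta)\delta\|\ge c\|\delta\|$ on $\Theta$. Near $\theta_W$ this holds because $\Lambda\bar D(\theta_W)=\Lambda\Gamma$ is nonsingular. Elsewhere it holds by compactness, because $\Lambda\bar D(\theta)\delta=\Lambda E\widetilde\psi(X,\theta)$ is continuous and nonzero.

The estimating equation reads
$$
\Lambda D_n(\widetilde\theta)\,(\widetilde\theta-\theta_W)=-\Lambda\widetilde\psi_n(\theta_W). \tag{8}
$$
Taking norms gives $(c-o_p(1))\|\widetilde\theta-\theta_W\|\le O_p(n^{-1/2})$. Thus $\widetilde\theta$ is consistent, and $D_n(\widetilde\theta)\overset{p}{\to}\Gamma$. Since $\sqrt n\,\widetilde\psi_n(\theta_W)\overset{d}{\to}N(0,\Sigma)$, the result follows from (8) and Slutsky's lemma. ∎

**Proof of Corollary 1**

The first claim is the Gauss–Markov argument. Let $V=V_{ME}(W)$. The choice $\Lambda=\Gamma'\Sigma^{-1}$ gives $K_*=V\Gamma'\Sigma^{-1}$. Since $K\Gamma=I$, we have $K\Sigma K_*'=V=K_*\Sigma K_*'$. Hence
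$$
K\Sigma K'-V=(K-K_*)\Sigma(K-K_*)'\ge0 .
$$
For the second claim, take $L=\left(\begin{smallmatrix}I&0\\-\Sigma_{21}\Sigma_{11}^{-1}&I\end{smallmatrix}\right)$ in the identity $\Gamma'\Sigma^{-1}\Gamma=(L\Gamma)'(L\Sigma L')^{-1}(L\Gamma)$. The blocks of $L\Gamma$ are $\Gamma_1$ and $\Gamma_{2,1}$, and $L\Sigma L'=\operatorname{diag}(\Sigma_{11},\Sigma_{22,1})$. ∎
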